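# Bayes-optimal orthogonal extension from noisy autocorrelations: hidden log-concavity and a sharp complexity boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal extension, the cryo-EM analogue of molecular replacement, estimates a real $N\times D$ matrix $A$ from its autocorrelation $AA^T$ and a homologous matrix $B$. Its estimators treat $AA^T$ as exact. Bhamre, Zhang and Singer suggested that this limits them on experimental data, and left the noisy problem open. We study that problem when $A-B$ has independent, identically distributed Gaussian columns. We prove that for $N<D$ the posterior law of $AA^T$ is log-concave, for every homolog and every log-concave likelihood. Equivalently, a real noncentral Wishart law with an integer number of degrees of freedom is log-concave whenever the central one is. The proof identifies the matrix Bessel function with the partition function of an Ising ferromagnet. It follows that, for $N<D$ and Gaussian noise of arbitrary covariance, the posterior mean of $A$ can be computed to accuracy $\varepsilon$ in randomized time polynomial in $1/\varepsilon$ and in the size and magnitude of the input. The condition on the shape is sharp: for $N=D$ the same task is NP-hard in the worst case. We also show that the regularized least squares program proposed by those authors, which is convex in $AA^T$ for $N\le D$, is NP-hard for $N=2D$.

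## 1. Introduction

A crystallographer who borrows phases from a homologous structure does not trust them all equally. Following Sim (1959), each Fourier coefficient is multiplied by a figure of merit, which turns it into a posterior mean. Errors in the model (Read, 1986) and in the measured intensities (Read & McCoy, 2016) are handled by similar probabilistic reasoning. Each coefficient is a scalar, so the integrals involved have dimension one or two.

The autocorrelation analysis of Kam (1980) poses a matrix version of this problem in cryo-electron microscopy (cryo-EM). The unknown is a matrix $A\in\mathbb R^{N\times D}$, the images give an estimate $C$ of $AA^T$, and an orthogonal matrix takes the place of the missing phase. Orthogonal Extension (OE) borrows that matrix from a homolog $B$ (Bhamre *et al.*, 2015). Anisotropic twicing removes the first-order bias of OE when $N\ge D$, and is a heuristic when $N<D$ (Bhamre *et al.*, 2017).

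In the latter work, the advantage of anisotropic twicing on synthetic data disappeared on experimental data. The authors pointed to the assumption $C=AA^T$ as a possible cause. They proposed the program

$$\min_A\ \|A-B\|_F^2+\lambda\|C-AA^T\|_F^2 \tag{1}$$

and left its analysis open. Behind (1) lies a more basic question: can one compute the best estimate of $A$ from a homolog and a noisy autocorrelation? In mean squared error the best estimate is the posterior mean. It is an integral in $ND$ dimensions against the exponential of a nonconvex quartic.

We answer this question for a Gaussian model of the difference $A-B$.

* For $N<D$, the posterior of $AA^T$ is log-concave, however distant the homolog and however strong the noise (Theorem 4.1 and Corollary 4.2).
* For $N<D$ and arbitrarily correlated Gaussian noise, the posterior mean is computable in randomized time polynomial in the size and magnitude of the input and in the inverse accuracy (Theorem 5.1).
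* For $N=D$ there is no such algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.2).
* Program (1) is NP-hard for $N=2D$ (Theorem 3.1).

The positive results rest on the concavity of

$$Y\longmapsto\log\int_{O(D)}e^{\operatorname{tr}(Y^{1/2}V)}\,dV$$

on positive semidefinite matrices. The rank-one case is known: it gives the log-concavity of the noncentral chi-square density with at least two degrees of freedom (see Finner & Roters, 1997; Yu, 2011). To our knowledge the matrix case is new.

Much of the later theory of Kam's method replaces the homolog by sparsity (Bendory *et al.*, 2023; Bendory & Edidin, 2024), by a non-uniform distribution of rotations (Bendory *et al.*, 2026), or by the third moment (Balanov *et al.*, 2026). Those results concern identifiability and consistent recovery, rather than optimal estimation at a given noise level. Bayesian denoising of $AA^T$ in high dimension has been studied for rotation-invariant models (Maillard *et al.*, 2022). A homolog destroys that invariance, and so does correlated noise.

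Section 2 sets up the model and Section 3 treats (1). Section 4 states the log-concavity theorem. Section 5 gives the algorithm and the matching hardness result. The proofs are in the appendices, Sections 7 and 8.

## 2. Orthogonal Extension with Noisy Autocorrelations

Expand the Fourier transform of a molecule in spherical harmonics and radial functions. After a factor $i^l$ is removed, the coefficients of degree $l$ form a real matrix $A_l$. It has $D_l=2l+1$ columns and $N_l$ rows, one for each radial function. For uniformly distributed viewing directions, the second moment of the clean images is a linear function of the matrices $X_l=A_lA_l^T$ (Kam, 1980).

We allow any finite list of blocks $A_l\in\mathbb R^{N_l\times D_l}$, and write $A=(A_l)$, $B=(B_l)$ and $X=(X_l)$. A block is *wide* if $N_l<D_l$. Norms and inner products are Frobenius unless marked otherwise.

**The homolog.** We assume that the differences $A_l-B_l$ are independent, and that each has i.i.d. centered Gaussian columns with a known nonsingular covariance. By Schur's lemma, this is the general nondegenerate centered Gaussian perturbation of a molecule whose law is rotation invariant. After whitening the rows, we may assume that $A-B$ has independent standard normal entries.

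**The data.** The likelihood is $e^{-\Psi(X)}$ with $\Psi$ convex. For the computational results we take

$$y=\mathcal M(X)+\xi,\qquad \Psi(X)=\tfrac12\|y-\mathcal M(X)\|^2, \tag{2}$$

where $\xi$ is standard normal and $\mathcal M$ is any linear map. This allows missing entries, frequency-dependent errors, and correlations within and between blocks. The posterior is

$$\pi(dA)\propto\exp\big(-\tfrac12\|A-B\|^2-\Psi(X)\big)\,dA. \tag{3}$$

In this model its mean $\hat A_{\rm Bayes}$ has the least mean squared error of all estimators. For white noise, finding its mode is program (1).

**Which blocks are wide.** Under the Nyquist truncation of Bhamre *et al.* (2017), $N_l$ is essentially the number of zeros of the spherical Bessel function $j_l$ below a cutoff $K$. Thus $N_l\approx\frac K\pi(\sqrt{1-x^2}-x\arccos x)$, where $x=l/K$. For large $K$ the wide blocks are those with $x$ above approximately $0.13$, and they contain about 94% of the coefficients. The other blocks are those of low degree. If the sample is an equal mixture of $q$ conformations, perturbed independently and with the same covariance from their homologs, then $D_l=q(2l+1)$. All blocks are then wide once $q>\max_l N_l$.

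## 3. The Regularized Least Squares Estimator

Consider one block. The solution of the orthogonal Procrustes problem gives

$$\min_{AA^T=X}\|A-B\|^2=\operatorname{tr}X+\|B\|^2-2\operatorname{tr}(B^TXB)^{1/2}.$$

The right side is the squared Bures distance between $X$ and $BB^T$, which is well known to be convex in $X$. If $N\le D$, every positive semidefinite $X$ has the form $AA^T$. In that case (1) amounts to a convex program for $X$, followed by ordinary OE. If $N>D$ there is a rank constraint, and it can make the problem hard.

**Theorem 3.1.** *There is a polynomial $p$ such that approximating the minimum of (1) to within $1/p(D)$ is NP-hard. This holds for $N=2D$ and $C\succeq0$, with $\|B\|$, $\|C\|$, $\lambda$ and $1/\lambda$ at most $p(D)$.*

The proof is in Section 8.3. The mean depends on volumes as well as distances, so tractability of the mode does not imply tractability of the mean. We shall see that the two differ at $N=D$.

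## 4. The Bayes Estimator: Hidden Log-Concavity

Let $V$ be Haar distributed on $O(D)$. For $M\in\mathbb R^{D\times D}$ put

$$Z_D(M)=\mathbb E\,e^{\langle M,V\rangle}=J_D(M^TM).$$

This depends only on the singular values of $M$, and $J_D(Y)={}_0F_1(D/2;Y/4)$ is the Bessel function of matrix argument. Smaller arguments are padded with zeros.

For $I\subseteq[D]=\{1,\dots,D\}$, let $V_I$ be the principal minor of $V$ indexed by $I$, with $V_\emptyset=1$. For $s\in[0,\infty)^D$ define

$$\mu^{(D)}_I(s)=\frac{\mathbb E\big[V_I\,e^{\sum_i s_iV_{ii}}\big]}{\mathbb E\,e^{\sum_i s_iV_{ii}}},\qquad m_i(s)=\mu^{(D)}_{\{i\}}(s)=\partial_{s_i}\log Z_D(\operatorname{diag}s).$$

Given $X$, the blocks are independent under (3). Consider one of them, and choose $F\in\mathbb R^{N\times D}$ with $FF^T=X$. Then $A$ is distributed as $FV$, where $V$ now has density proportional to $e^{\langle F^TB,V\rangle}$. If $F^TB=U_0\operatorname{diag}(s)V_0^T$ is a singular value decomposition, then

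$$\mathbb E_\pi[A\mid X]=F\,U_0\operatorname{diag}\big(m_1(s),\dots,m_D(s)\big)V_0^T. \tag{4}$$

The off-diagonal terms vanish by conjugation with diagonal sign matrices. Ordinary OE is (4) with every $m_i$ replaced by $1$, so the $m_i$ are the matrix figures of merit.

For $N\le D$, the map $A\mapsto AA^T$ sends Lebesgue measure to a multiple of $(\det X)^{(D-N-1)/2}dX$ (Muirhead, 1982, Chapter 2). If all blocks have $N_l\le D_l$, the posterior density of $X$ on positive definite matrices is therefore

$$p(X)\propto e^{-\Psi(X)}\prod_l(\det X_l)^{(D_l-N_l-1)/2}\,e^{-\operatorname{tr}X_l/2}\,J_{D_l}(B_l^TX_lB_l). \tag{5}$$

Our main result concerns the last factor.

**Theorem 4.1.** *For every integer $D\ge1$, the function $\log J_D$ is concave on the cone of positive semidefinite $D\times D$ matrices.*

**Corollary 4.2.** *If all blocks are wide, the posterior of $X$ is log-concave for every $B$ and every convex $\Psi$. In particular, a real $N\times N$ noncentral Wishart law with nonsingular scale matrix and an integer number $D$ of degrees of freedom has a log-concave density if and only if $D\ge N+1$.*

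Indeed, for wide blocks every factor of (5) is log-concave. The Wishart law is the case $\Psi=0$. For $D=N$ its density is unbounded, hence not log-concave, and for $D<N$ it has no density.

When $D\ge2N+1$ there is a shortcut. Rotate so that $B=[B_1,0]$ with $B_1$ square, and split $A=[A_1,A_2]$ accordingly. Then $(X,A_1)$ has a log-concave joint density, and Prékopa's theorem applies. That density contains the factor $\det(X-A_1A_1^T)^{(D-2N-1)/2}$, so the argument fails for smaller $D$. The full theorem has no room to spare. For $D\ge2$,

$$\log J_D(Y)=\frac{\operatorname{tr}Y}{2D}-\frac{D\operatorname{tr}Y^2-(\operatorname{tr}Y)^2}{4D^2(D-1)(D+2)}+O(\|Y\|^3),$$

and the quadratic term vanishes along the identity matrix.

### 4.1. Two properties of the figures of merit

Theorem 4.1 is deduced from a correlation inequality and an exact identity.

**Proposition 4.3.**

*(a) Each $\mu_I^{(D)}$ is nonnegative on $[0,\infty)^D$ and nondecreasing in every coordinate.*

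*(b) For $s\in(0,\infty)^D$,*

$$\sum_{i=1}^D\frac{m_i(s)}{s_i}=1-\mu^{(D)}_{[D]}(s)\;\mu^{(D+2)}_{[D]}(s,0,0). \tag{6}$$

By (a), better agreement with the homolog in one direction cannot lower the figure of merit in any direction. For $D=1$, identity (6) reads $\tanh(s)/s=1-\tanh(s)\,(\coth s-1/s)$.

## 5. Computation of the Bayes Estimator

The input is a rational triple $(B,\mathcal M,y)$, in the whitened coordinates of Section 2. Let $\kappa$ be its bit length plus $\|B\|+\|\mathcal M\|+\|y\|$.

**Theorem 5.1.** *Suppose that all blocks are wide and that the data follow (2). There is a randomized algorithm, running in time polynomial in $\kappa$ and $1/\varepsilon$, which on every input returns $\tilde A$ with $\|\tilde A-\hat A_{\rm Bayes}\|\le\varepsilon$ with probability at least $3/4$.*

*Further blocks of any shape may be present, provided their matrices $X_l$ are given exactly and the norms of these are included in $\kappa$.*

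Two facts make this possible. The density (5) is log-concave. Also, $J_D$ is a limit of ferromagnetic Ising partition functions, which lets us compute the $m_i$ in polynomial time (Lemma 8.1).

### 5.1. Algorithm 1: Bayesian Orthogonal Extension

The parameters $\delta,R,\eta,T$ are chosen in Section 8.1.

1. Let $\mathcal K=\{X:\delta I\preceq X_l\preceq RI\text{ for all }l\}$. The projection $\Pi$ onto $\mathcal K$ clips eigenvalues.
2. Start from $X_l=2I$, and repeat $T$ times
$$X\leftarrow\Pi\big(X+\tfrac\eta2\nabla\log p(X)+\sqrt\eta\,\xi\big).$$
Here $\xi$ is a fresh standard Gaussian, and the gradient is evaluated using Lemma 8.1.
3. Evaluate (4) at the final $X$.
4. Average the results of independent runs of Steps 2 and 3.

### 5.2. The setting $N\ge D$

At $N=D$ the exponent of the determinant in (5) becomes $-\frac12$. This factor alone can encode a hard problem.

**Theorem 5.2.** *Suppose an algorithm has the guarantee of Theorem 5.1 for a single block with $N=D$ and data of the form (2). Then $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for $N=D+j$, for each fixed $j\ge1$.*

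## 6. Conclusion

With a Gaussian homology model and general Gaussian noise, the worst-case tractability of optimal orthogonal extension ends exactly at $N=D-1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Wide blocks, for which anisotropic twicing had no guarantee, are the ones for which noise can always be handled optimally.

The polynomial in Theorem 5.1 has high degree, and we have not tested Algorithm 1 numerically. The hardness results use specially designed inputs. They leave open the complexity of typical noisy blocks with $N\ge D$, which for a single conformation are the blocks of low degree. Errors due to non-uniform viewing directions are outside our model.

## 7. Appendix: Proof of Theorem 4.1

### 7.1. A differential equation for the principal minors

Fix $s\in[0,\infty)^D$ and put

$$f_I(t)=\mathbb E\big[V_I\,e^{t\sum_is_iV_{ii}}\big],\qquad \lambda_I=|I|\,(D-|I|).$$

These functions are entire. We have $f_\emptyset(0)=1$, and changing the sign of a row shows that $f_I(0)=0$ for $I\ne\emptyset$. We claim that

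$$t\,\dot f_I=-\lambda_If_I+t\sum_{i=1}^Ds_i\,f_{I\triangle\{i\}}. \tag{7}$$

Systems of this kind occur in Dunkl theory (Opdam, 1993), where $J_D$ is a Bessel function of type $B$ (Rösler, 2007). We derive (7) directly.

Let $L_{pq}$ be differentiation along the rotation of columns $p$ and $q$, so that $L_{pq}V_{ab}=V_{ap}\delta_{qb}-V_{aq}\delta_{pb}$. Set

$$\Delta=\sum_{p<q}L_{pq}^2,\qquad\Gamma(g,h)=\sum_{p<q}L_{pq}g\,L_{pq}h.$$

Invariance of Haar measure gives $-\mathbb E[h\,\Delta g]=\mathbb E\,\Gamma(g,h)$.

The rotation fixes $V_I$ unless exactly one of $p,q$ lies in $I$, and in that case $L_{pq}^2V_I=-V_I$. Hence $\Delta V_I=-\lambda_IV_I$.

Orthogonality of $V$ gives $\Gamma(V_{ab},V_{cd})=\delta_{ac}\delta_{bd}-V_{ad}V_{cb}$. If $c_{ab}$ denotes the cofactor of $V_{ab}$ in $V_I$, then

$$\Gamma(V_I,V_{ii})=\sum_{a,b\in I}c_{ab}\,(\delta_{ai}\delta_{bi}-V_{ai}V_{ib})=V_{I\triangle\{i\}}-V_IV_{ii}.$$

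For $i\in I$ the last equality follows from $\sum_ac_{ab}V_{ai}=\delta_{bi}V_I$. For $i\notin I$ it is the expansion of a bordered determinant. Integration by parts with $g=V_I$ and $h=e^{t\sum s_iV_{ii}}$ now gives (7).

Regard $f=\sum_If_Ie_I$ as a vector in $(\mathbb R^2)^{\otimes D}$. The $i$th factor of $e_I$ is $|1\rangle$ if $i\in I$ and $|0\rangle$ otherwise. On that factor, let $\mathsf x_i$ exchange $|0\rangle$ and $|1\rangle$, and let $\mathsf z_i$ multiply them by $1$ and $-1$ respectively. Then (7) becomes

$$t\dot f=(-\Lambda+tH)f,\qquad\Lambda=\tfrac12\sum_{i<j}(1-\mathsf z_i\mathsf z_j),\qquad H=\sum_is_i\mathsf x_i. \tag{8}$$

This is the imaginary-time evolution of an Ising ferromagnet in a transverse field.

### 7.2. Proof of Proposition 4.3(a)

We use the duplication method of Ginibre (1970), in the form used for quantum spins (Gallavotti, 1971).

Let $s\ge\tilde s\ge0$ coordinatewise, and mark with a tilde everything that belongs to a second copy of (8) with parameter $\tilde s$. Expand $w=f\otimes\tilde f=\sum_nt^nw_n$. Then

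$$w_0=e_\emptyset\otimes e_\emptyset,\qquad w_n=(n+\Lambda+\tilde\Lambda)^{-1}(H+\tilde H)\,w_{n-1}. \tag{9}$$

On the two copies of site $i$ take the orthogonal basis

$$b_1=|00\rangle+|11\rangle,\quad b_2=|10\rangle+|01\rangle,\quad b_3=|00\rangle-|11\rangle,\quad b_4=|10\rangle-|01\rangle.$$

Each operator below exchanges the two vectors shown and annihilates the other two:

$$\tfrac12(\mathsf x+\tilde{\mathsf x}):b_1\leftrightarrow b_2,\qquad\tfrac12(\mathsf x-\tilde{\mathsf x}):b_3\leftrightarrow b_4,$$

$$\tfrac12(\tilde{\mathsf z}+\mathsf z):b_1\leftrightarrow b_3,\qquad\tfrac12(\tilde{\mathsf z}-\mathsf z):b_2\leftrightarrow b_4.$$

Call a vector or an operator *nonnegative* if its entries in the product of these bases are nonnegative. The identity

$$s_i\mathsf x_i+\tilde s_i\tilde{\mathsf x}_i=\tfrac12(s_i+\tilde s_i)(\mathsf x_i+\tilde{\mathsf x}_i)+\tfrac12(s_i-\tilde s_i)(\mathsf x_i-\tilde{\mathsf x}_i)$$

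shows that $H+\tilde H$ is nonnegative. Next, $\Lambda+\tilde\Lambda=\binom D2-P$, where

$$P=\tfrac12\sum_{i<j}(\mathsf z_i\mathsf z_j+\tilde{\mathsf z}_i\tilde{\mathsf z}_j)=\tfrac14\sum_{i<j}\big[(\tilde{\mathsf z}_i+\mathsf z_i)(\tilde{\mathsf z}_j+\mathsf z_j)+(\tilde{\mathsf z}_i-\mathsf z_i)(\tilde{\mathsf z}_j-\mathsf z_j)\big].$$

Thus $P$ is nonnegative and has operator norm at most $\binom D2$. By the Neumann series, the inverse in (9) is nonnegative for $n\ge1$. Since $|00\rangle=(b_1+b_3)/2$, the vector $w_0$ is nonnegative. Hence every $w_n$ is nonnegative, and so is $w(1)$.

Finally, $|10\rangle=(b_2+b_4)/2$ and $|01\rangle=(b_2-b_4)/2$. Therefore $e_I\otimes e_\emptyset-e_\emptyset\otimes e_I$ is nonnegative. Its inner product with $w(1)$ gives

$$f_I(1)\tilde f_\emptyset(1)-f_\emptyset(1)\tilde f_I(1)\ge0,$$

that is, $\mu_I^{(D)}(s)\ge\mu_I^{(D)}(\tilde s)$. Taking $\tilde s=0$ shows that $\mu_I^{(D)}\ge0$. ∎

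### 7.3. Proof of Proposition 4.3(b)

For $S\in\mathbb R^{D\times D}$ let $g(S)=\mathbb E[\det V\,e^{\langle S,V\rangle}]$. We first show that

$$g(S)=\frac{\det S}{D!}\,Z_{D+2}(S). \tag{10}$$

Identities of this type go back to Herz (1955).

For orthogonal $O$ we have $g(OS)=\det O\cdot g(S)$. So $g(S)=\det S\cdot h(S^TS)$ for invertible $S$, with $h$ continuous on positive definite matrices.

Let $G$ be a $D\times D$ standard Gaussian matrix. Write $G=W^{1/2}V$, where $W$ is central Wishart with $D$ degrees of freedom and $V$ is an independent Haar matrix. The determinant is linear in each entry, so $\mathbb E\det(G+S)=\det S$. Hence

$$e^{\|S\|^2/2}\det S=\mathbb E\big[\det G\,e^{\langle S,G\rangle}\big]=\det S\cdot\mathbb E\big[\det W\;h(S^TWS)\big].$$

Weighting the law of $W$ by $\det W/D!$ gives the law of a Wishart matrix $W'$ with $D+2$ degrees of freedom. Thus $e^{\|S\|^2/2}=D!\,\mathbb E\,h(S^TW'S)$. The polar decomposition of a $D\times(D+2)$ Gaussian matrix gives, in the same way, $e^{\|S\|^2/2}=\mathbb E\,J_{D+2}(S^TW'S)$.

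It follows that $D!\,h-J_{D+2}$ has mean zero under the Wishart law with $D+2$ degrees of freedom and any positive definite scale matrix. By uniqueness of Laplace transforms it vanishes. This proves (10).

Now apply the operator $\det\partial=\det(\partial/\partial S_{ab})$ to $Z_{D+2}/D!=gk$, where $k=1/\det S$. We have

$$\partial_{ab}k=-k\,(S^{-1})_{ba},\qquad\partial_{cd}\partial_{ab}k=k\big[(S^{-1})_{ba}(S^{-1})_{dc}+(S^{-1})_{bc}(S^{-1})_{da}\big].$$

The second expression is symmetric in $b$ and $d$. So every $2\times2$ minor of $\partial$ annihilates $k$, and hence so does every larger minor. This is a case of Cayley's identity. Leibniz's rule, with the expansion of the determinant of a sum in minors, leaves only two terms:

$$(\det\partial)(gk)=k\Big[(\det\partial)g-\sum_{a,b}(S^{-1})_{ba}\operatorname{cof}_{ab}(\partial)\,g\Big].$$

For orthogonal $V$ we have $(\det V)^2=1$ and $\det V\cdot\operatorname{cof}_{ab}(V)=V_{ab}$. Therefore $(\det\partial)g=Z_D$ and $\operatorname{cof}_{ab}(\partial)g=\partial_{ab}Z_D$. At $S=\operatorname{diag}s$ we obtain, using (10) once more,

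$$1-\sum_i\frac{m_i}{s_i}=\frac{\det S}{D!\,Z_D}\,(\det\partial)Z_{D+2}=\frac g{Z_D}\cdot\frac{(\det\partial)Z_{D+2}}{Z_{D+2}}.$$

The last two factors are $\mu^{(D)}_{[D]}(s)$ and $\mu^{(D+2)}_{[D]}(s,0,0)$. ∎

### 7.4. Concavity

Let $\varphi(x)=\log J_D(\operatorname{diag}x)$ on $(0,\infty)^D$, and put $s_i=\sqrt{x_i}$. Then $\partial_i\varphi=m_i/(2s_i)$.

By Proposition 4.3(a), the Hessian satisfies $\varphi_{ij}\ge0$ for $i\ne j$. By (6) and part (a), applied in dimensions $D$ and $D+2$, the sum $\sum_j\partial_j\varphi$ is nonincreasing in each coordinate. So $\sum_j\varphi_{ij}\le0$ for every $i$. For any vector $v$,

$$\sum_{i,j}\varphi_{ij}v_iv_j=\sum_i\Big(\sum_j\varphi_{ij}\Big)v_i^2-\sum_{i<j}\varphi_{ij}(v_i-v_j)^2\le0.$$

Thus $\varphi$ is concave, and by continuity it is concave on the closed orthant.

We pass to matrices as in Davis (1957). Let $Y=\theta Y_1+(1-\theta)Y_2$, and work in an eigenbasis of $Y$. The diagonal $d_j$ of $Y_j$ is a convex combination of permutations of its vector of eigenvalues. Since $\varphi$ is symmetric and concave, $\varphi(d_j)\ge\log J_D(Y_j)$. Hence

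$$\log J_D(Y)=\varphi\big(\theta d_1+(1-\theta)d_2\big)\ge\theta\log J_D(Y_1)+(1-\theta)\log J_D(Y_2).\qquad∎$$

## 8. Appendix: Proofs of Theorems 5.1, 5.2 and 3.1

We write $\mathrm{poly}$ for a positive quantity bounded by a fixed polynomial. The variables are $\kappa$ and $1/\varepsilon$ in Section 8.1, and the size of the combinatorial instance in Sections 8.2 and 8.3.

### 8.1. Proof of Theorem 5.1

We use Theorem 1 of Bubeck *et al.* (2018) in the following form. Let $\mathcal K\subset\mathbb R^d$ be a convex body of diameter at most $R'$ that contains the unit ball about a given point. Let $U$ be convex on $\mathcal K$, with $U$ and $\nabla U$ both $L$-Lipschitz. Then there are $\eta$ and $T$, with $T$ and $1/\eta$ polynomial in $d,R',L,1/\rho$, such that $T$ steps of

$$x\leftarrow\Pi\big(x-\tfrac\eta2\nabla U(x)+\sqrt\eta\,\xi\big)$$

from that point give a law within total variation distance $\rho$ of the law proportional to $e^{-U}\mathbf 1_{\mathcal K}$.

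A block whose $X_l$ is given exactly is handled by (4) and Lemma 8.1, and its contribution to $\mathcal M(X)$ is subtracted from $y$. So assume that all blocks are wide.

*Truncation.* We have $\Psi\ge0$, and the prior mean of $\Psi$ is polynomial in $\kappa$. By Jensen's inequality, the logarithm of the density of $\pi$ with respect to the prior is at most that mean. Gaussian concentration then gives $R_0$, polynomial in $\kappa$, with

$$\pi(\|A\|>R_0+r)\le e^{-r^2/2}\qquad(r\ge0). \tag{11}$$

So for any inverse polynomial $\rho$, we can take $3\le R\le\mathrm{poly}$ with $\pi(\operatorname{tr}X>R)\le\rho$. Here $\operatorname{tr}X=\sum_l\operatorname{tr}X_l=\|A\|^2$.

Next let $E=\{\operatorname{tr}X\le R,\ 0<\lambda_{\min}(X_l)<\delta\}$ for one block $l$. Replace $X_l$ by $X_l+tI$, with $0\le t\le1$. This does not decrease the determinant factor in (5). It does not decrease the Bessel factor either, because $m_i\ge0$. On $E$, the other factors are multiplied by at least $e^{-L_0t}$, where $1\le L_0\le\mathrm{poly}$.

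The translates of $E$ by $t=j\delta$, for integers $0\le j\le1/(L_0\delta)$, are disjoint, and each has mass at least $\pi(E)/e$. Hence $\pi(E)\le eL_0\delta$. An inverse polynomial $\delta\le1$ thus gives $\pi(X\notin\mathcal K)\le2\rho$. By (11) and Cauchy–Schwarz, conditioning on $X\in\mathcal K$ moves the mean of $A$ by at most $\varepsilon/4$ when $\rho$ is small enough.

*Sampling.* By Corollary 4.2, $U=-\log p$ is convex on $\mathcal K$. For one block, let $\bar V$ consist of the first $N$ rows of $V$. Then

$$\log J_D(B^TXB)=\log\mathbb E\,e^{\langle X^{1/2}B,\bar V\rangle}.$$

The first two derivatives of $M\mapsto\log\mathbb Ee^{\langle M,\bar V\rangle}$ are the tilted mean and covariance of $\bar V$, which are bounded by $\sqrt N$ and $N$. The first two derivatives of $X^{1/2}$ and $\log\det X$ are polynomially bounded on $\mathcal K$. So the cited theorem applies with polynomial parameters.

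The tilted mean of $\bar V$ is given by the $m_i$, as in (4). By Lemma 8.1, we can therefore compute the center of each Gaussian step to any inverse polynomial accuracy $\rho'$, except with probability $\rho/T$. Moving the center by $\rho'$ changes the law of the step by at most $\rho'/\sqrt\eta$ in total variation. With $\rho'=\rho\sqrt\eta/T$, the computed chain ends within $3\rho$ of its target. The same tolerance absorbs rounding errors.

*Averaging.* On $\mathcal K$ the expression (4) is polynomially bounded, and Lemma 8.1 evaluates it to accuracy $\varepsilon/4$. For small $\rho$, the sampling error contributes a bias of at most $\varepsilon/4$. By Chebyshev's inequality, polynomially many independent runs reduce the remaining error to $\varepsilon/4$ with the required probability. ∎

### 8.2. Proof of Theorem 5.2

Rows that $\mathcal M$ ignores do not affect the posterior of the other rows. It therefore suffices to treat $N=D$.

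*Step 1: from the mean of $A$ to the mean of $X$.* Let $\mathbb E_0$ denote posterior expectation for $B=0$, and let $\psi(b)=\log\mathbb E_0e^{bA_{i1}}$. For $B=b\,e_ie_1^T$, the $(i,1)$ entry of $\hat A_{\rm Bayes}$ is $\psi'(b)$.

Invariance under $A\mapsto AV$ gives $\psi'(0)=0$ and $\psi''(0)=\mathbb E_0X_{ii}/D$. By (11), $|\psi'''|$ is polynomially bounded in $\kappa$ on $[0,1]$. With an inverse polynomial $b$, the assumed algorithm therefore computes $\mathbb E_0X_{ii}$ to within $0.01$. We show that this decides an NP-complete problem.

*Step 2: a double well.* Put

$$w(z)=\int_0^\infty x^{-1/2}e^{-(x-z)^2/(2\delta^2)}dx,\qquad u(z)=\log w(z)+\log w(1-z).$$

As $\delta\to0$ we have $w(0)\asymp\delta^{1/2}$ and $w(1)\asymp\delta$, while $w(z)=O(\delta)$ uniformly for $|z|\ge0.1$. Fix a sufficiently small rational constant $\delta$. The smooth function $u$ then attains its maximum at points $\alpha$ and $1-\alpha$ with $|\alpha|<0.1$. Moreover, $u\le u(\alpha)-1$ at distance $0.1$ or more from $\{0,1\}$.

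*Step 3: encoding a formula.* Positive one-in-three satisfiability is NP-complete (Schaefer, 1978). Take an instance with variables $z_3,\dots,z_k$, and add two variables $z_1,z_2$. For each triple $\tau$ let

$$c_\tau(z)=\sum_{i\in\tau}z_i-z_1-2z_2.$$

These forms vanish on constant vectors. They have a common Boolean zero with $z_1\ne z_2$ exactly when the instance is satisfiable. In that case there is such a zero with $(z_1,z_2)=(1,0)$. Let $\chi=1$ if the instance is satisfiable and $\chi=0$ otherwise. Define

$$U(z)=\sum_{i=1}^k\big(u(z_i)-u(\alpha)\big)-\sum_\tau c_\tau(z)^2-\tfrac1{10}(z_1-z_2-1)^2.$$

Suppose that $z$ is not within $0.1$, in the maximum norm, of a common Boolean zero. Then either some coordinate is at least $0.1$ from $\{0,1\}$, or some $|c_\tau(z)|\ge0.4$. In both cases $U(z)\le-0.16$.

If $\chi=0$, let $z^*=(\alpha,\dots,\alpha)$, so that $U(z^*)=-0.1$. If $\chi=1$, take a Boolean zero with $(z_1,z_2)=(1,0)$ and replace $0,1$ by $\alpha,1-\alpha$. This gives $z^*$ with $U(z^*)\ge-0.004$, whereas $U\le-0.064$ wherever $z_1-z_2\le0.2$. In either case,

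$$U(z)\le U(z^*)-0.06\qquad\text{whenever }|z_1-z_2-\chi|>0.2. \tag{12}$$

Let $r=k^2$ and $D=k+2kr$. Write the coordinates of $x\in(0,\infty)^D$ as $x_i=1+z_i$ for $i\le k$, followed by $x'_{ia}$ and $x''_{ia}$ for $i\le k$ and $a\le r$. Set

$$Q(x)=\|z\|^2+r\sum_\tau c_\tau(z)^2+\frac r{10}(z_1-z_2-1)^2+\frac1{2\delta^2}\sum_{i,a}\big[(x'_{ia}-z_i)^2+(x''_{ia}-1+z_i)^2\big],$$

and let $\nu(dx)=e^{-Q(x)}\prod_{j=1}^Dx_j^{-1/2}dx$. The marginal density of $z$ is a multiple of

$$e^{rU(z)-\|z\|^2}\prod_i(1+z_i)^{-1/2}.$$

A cube of inverse polynomial side about $z^*$ contributes at least $e^{r(U(z^*)-0.01)-O(k\log k)}$ to its integral. The region in (12) contributes at most $e^{r(U(z^*)-0.06)+O(k)}$, even with the extra weight $1+|z_1-z_2|$. So the mean of $x_1-x_2$ under the normalized measure $\nu$ is within $0.2+o(1)$ of $\chi$.

*Step 4: realizing $\nu$ as a posterior.* Write $X=\operatorname{diag}x+\Xi$, where $\Xi$ has zero diagonal, and take

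$$\Psi(X)=Q(x)-\tfrac12\operatorname{tr}X+\frac1{2\gamma^2}\sum_{i<j}\Xi_{ij}^2,$$

with $\gamma$ an inverse polynomial. The Hessian of $\Psi$ has eigenvalues between $1/\mathrm{poly}$ and $\mathrm{poly}$. Completing the square therefore puts $\Psi$ in the form (2), up to a constant, with $\kappa\le\mathrm{poly}$. By (5), the posterior for $B=0$ is proportional to

$$\nu'=e^{-Q(x)}(\det X)^{-1/2}\,\mathbf 1_{X\succ0}\,dx\;\mathbb P(d\Xi),$$

where under $\mathbb P$ the entries $\Xi_{ij}$, $i<j$, are independent $\mathcal N(0,\gamma^2)$.

We compare $\nu'$ with $\nu$ on the cubes $\mathcal C$ of the grid of side $h$ in the orthant. Let

$$I_\Xi(\mathcal C)=\int_{\mathcal C}(\det X)^{-1/2}\mathbf 1_{X\succ0}\,dx.$$

The determinant is the product of the pivots of Gaussian elimination. The $j$th pivot is $x_j$ minus a function of $\Xi$ and the earlier coordinates. We have three bounds, the last two for $h<1$.

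(i) For every $\Xi$, $I_\Xi(\mathcal C)\le(2\sqrt h)^D$. To see this, integrate from the last coordinate to the first.

(ii) If $\|\Xi\|\le h^2$, then $I_\Xi(\mathcal C)\le(1-h)^{-D}I_0(\mathcal C)$. Order the coordinates so that those with $x_j\ge h$ on $\mathcal C$ come first. By monotonicity of Schur complements, their pivots are at least $x_j-h^2\ge(1-h)x_j$. Each remaining coordinate contributes at most $2\sqrt h=\int_0^hx^{-1/2}dx$.

(iii) If $\|\Xi\|\le h^2$ and $\mathcal C$ does not touch the boundary of the orthant, then $I_\Xi(\mathcal C)\ge I_0(\mathcal C)$. Here $X\succ0$ throughout $\mathcal C$, and Hadamard's inequality applies.

Choose polynomial parameters $R$, $1/h$ and $1/\gamma$, in this order. We have $Q\ge\|x\|^2/\mathrm{poly}-\mathrm{poly}$, and the mass of $\nu$ is at least $e^{-\mathrm{poly}}$. Apply (i) with unit cubes. For large $R$, it shows that under either measure the region $\|x\|>R$ contributes at most $e^{-D}$ times the mass of $\nu$ to the integral of $1+\|x\|$. For small $\gamma$ the same is true of the event $\|\Xi\|>h^2$, whose probability is at most $D^2e^{-h^4/(2D^2\gamma^2)}$.

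On $\|x\|\le2R$ the function $Q$ is $L$-Lipschitz, with $1\le L\le\mathrm{poly}$ independent of $h$. Comparing $x_j\in[0,h]$ with $x_j\in[0,1/L]$ shows that the boundary cubes meeting $\{\|x\|\le R\}$ carry a fraction $O(D\sqrt{Lh})$ of $\nu$. By (ii), they are equally negligible for $\nu'$. By (ii) and (iii), after the event $\|\Xi\|>h^2$ is discarded, the two measures give each other cube meeting this ball the same mass up to a factor $1+O(DLh+e^{-D})$.

For small enough $h$, the means of $x$ under the two normalized measures thus differ by $o(1)$. Hence $\mathbb E_0(X_{11}-X_{22})$ is within $0.2+o(1)$ of $\chi$, and Step 1 determines $\chi$. ∎

### 8.3. Proof of Theorem 3.1

We reduce from maximum cut (Garey *et al.*, 1976). Given a graph on $[D]$, let $\Sigma=\operatorname{diag}(1^2,\dots,D^2)$. Let $G$ be the symmetric matrix with $G_{ij}=|i^4-j^4|/(ij)$ on edges and zeros elsewhere. For $W\in\mathbb R^{D\times D}$ and $0<\eta\le1$ put

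$$g(W)=\tfrac14\|W^TW-\Sigma^2\|^2+\tfrac14\|WW^T-\Sigma^2\|^2,\qquad g_\eta(W)=g(W)-2\eta\langle G,W\rangle.$$

*The minimum of $g_\eta$.* Its minimizers lie in a ball of polynomial radius. On that ball, the identity

$$W\Sigma^2-\Sigma^2W=(WW^T-\Sigma^2)W-W(W^TW-\Sigma^2)$$

bounds the off-diagonal entries of $W$ by $\mathrm{poly}\cdot\sqrt{g(W)}$. The diagonal of $W^TW-\Sigma^2$ then shows that

$$W=\operatorname{diag}d+P,\qquad d_i=\epsilon_ii^2,\qquad\epsilon_i=\pm1,\qquad\|P\|\le\mathrm{poly}\cdot\sqrt{g(W)}.$$

The function $g_\eta$ vanishes at $\operatorname{diag}d$. So at a minimizer $g(W)\le2\eta\langle G,P\rangle$, and hence $\|P\|\le\eta\cdot\mathrm{poly}$.

For such $P$, up to an error $\eta^3\cdot\mathrm{poly}$, the function $g_\eta$ equals

$$2\sum_id_i^2P_{ii}^2+\sum_{i<j}\Big[\tfrac14(d_i+d_j)^2(P_{ij}+P_{ji})^2+\tfrac14(d_i-d_j)^2(P_{ij}-P_{ji})^2-2\eta G_{ij}(P_{ij}+P_{ji})\Big].$$

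This quadratic is minimized at a point of norm at most $\eta\cdot\mathrm{poly}$, where its value is

$$-4\eta^2\sum_{i<j}\frac{G_{ij}^2}{(d_i+d_j)^2}=\eta^2\sum_{\text{edges}}\Big(8\epsilon_i\epsilon_j-4\,\frac{i^4+j^4}{i^2j^2}\Big).$$

Therefore

$$\min g_\eta=\eta^2\,(c-16\,\mathrm{maxcut})+O(\eta^3\,\mathrm{poly}),$$

where $c$ is an explicit constant of the graph. Fix an inverse polynomial $\eta$ that makes the error smaller than $\eta^2$.

*Embedding in (1).* Let $T=(D^4I-\Sigma^2/2)^{1/2}$ and $C_2=D^4I+\Sigma^2/2$. For a large number $K$, take

$$\lambda=\frac1{2K},\qquad C=\begin{pmatrix}0&0\\0&C_2+KI\end{pmatrix},\qquad B=\begin{pmatrix}T\\ \eta G/K\end{pmatrix},\qquad A=\begin{pmatrix}A_1\\W\end{pmatrix}.$$

Up to an explicit constant, $K$ times the objective of (1) is $K\|A_1-T\|^2+\Phi(A)$, where

$$\Phi(A)=\tfrac12\|A_1^TA_1+W^TW\|^2-\langle C_2,WW^T\rangle-2\eta\langle G,W\rangle.$$

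At $A_1=T$, the function $\Phi$ equals $g_\eta(W)$ plus an explicit constant.

The quartic term confines the minimizers to a ball whose radius is polynomial and independent of $K$. There $\Phi$ is $L$-Lipschitz with $L\le\mathrm{poly}$. So imposing $A_1=T$ raises the minimum of $K\|A_1-T\|^2+\Phi$ by at most $\max_{t\ge0}(Lt-Kt^2)=L^2/(4K)$.

Take $K=\lceil L^2/\eta^2\rceil$. The minimum of (1), known to within $\eta^2/K$, then determines the maximum cut. Rounding the entries of $T$ to a sufficiently fine inverse polynomial precision makes the input rational without changing this conclusion. ∎

### 8.4. A lemma

Jerrum & Sinclair (1993) proved that the partition function of any Ising model with nonnegative pair couplings and no external field has a fully polynomial randomized approximation scheme. Bravyi (2015) applied this to ferromagnets in a transverse field by discretizing time. We adapt that idea to (8).

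**Lemma 8.1.** *Let $s\in[0,\infty)^D$ and $\sigma=\sum_is_i$. With failure probability at most $\rho$, one can compute $Z_D(\operatorname{diag}s)$ to relative error $\varepsilon$, and each $m_i(s)$ to additive error $\varepsilon$, in time polynomial in $D$, $\sigma$, $1/\varepsilon$ and $\log(1/\rho)$.*

*Proof.* The number we want is $f_\emptyset(1)$, which is at least $1$ by Jensen's inequality. Choose $n_0=O(1+\sigma+\log(1/\varepsilon))$ with $\sum_{n>n_0}\sigma^n/n!\le\varepsilon$. Put $h=\varepsilon/(n_0D)$ and $t_j=e^{(j-T)h}$ for $0\le j\le T$. A polynomial $T$ ensures that $e^\sigma(e^{\sigma t_0}-1)\le\varepsilon$.

In (8), $\Lambda$ is positive semidefinite and $H$ has operator norm $\sigma$. So the $n$th Taylor coefficient of $f$ has norm at most $\sigma^n/n!$, and the propagator $\mathcal U$ from $t_0$ to $1$ has operator norm at most $e^\sigma$. Hence

$$|f_\emptyset(1)-\langle e_\emptyset,\mathcal Ue_\emptyset\rangle|\le e^\sigma\|f(t_0)-e_\emptyset\|\le\varepsilon.$$

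Duhamel's expansion in $H$ writes $\langle e_\emptyset,\mathcal Ue_\emptyset\rangle$ as the integral of

$$\exp\Big(-\int_{t_0}^1\lambda_{I(t)}\,\frac{dt}t\Big)$$

over paths $I(t)$ from $\emptyset$ to $\emptyset$, where a flip of site $i$ at time $t$ has weight $s_i\,dt$. The paths with $n$ flips have total weight at most $\sigma^n/n!$.

Replace the integral in the exponent by $h\sum_{j=1}^T\lambda_{I(t_j)}$. One flip changes $\lambda_I$ by at most $D$. So on paths with at most $n_0$ flips, the exponent changes by at most $n_0Dh=\varepsilon$. The other paths contribute at most $\varepsilon$, both before and after the replacement. Thus $f_\emptyset(1)$ equals, up to a factor $1+O(\varepsilon)$,

$$\big\langle e_\emptyset,\ e^{-h\Lambda}e^{(t_T-t_{T-1})H}\cdots e^{-h\Lambda}e^{(t_1-t_0)H}e_\emptyset\big\rangle. \tag{13}$$

Expand (13) in the basis $e_I$. It becomes a sum over $T+1$ layers of $D$ spins each. Within a layer, each disagreeing pair has weight $e^{-h}$. Between consecutive layers, site $i$ has weight $\cosh(s_i(t_j-t_{j-1}))$ if its two spins agree, and the smaller weight $\sinh(s_i(t_j-t_{j-1}))$ if they do not. All couplings are therefore ferromagnetic.

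The first and last layers are fixed to one common value, as are all spins at sites with $s_i=0$. Merge these into a single spin. Releasing that spin doubles the sum, by the global flip symmetry. So (13) is an explicit multiple of a zero-field ferromagnetic partition function, and the algorithm of Jerrum and Sinclair applies. Taking medians reduces the failure probability to $\rho$.

Finally, $\partial_{s_i}^2\log Z_D$ is a variance of $V_{ii}$, so it lies in $[0,1]$. A difference quotient with step $\varepsilon$, computed from values of relative accuracy $\varepsilon^2$, gives $m_i$ to within $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎
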